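\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newcommand{\EV}[2]{\langle #1|#2|#1\rangle}

\begin{document}

\title{A Local Positive Transfer Matrix Can Have a Nonlocal Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One imaginary-time step of a symmetric product formula is a positive definite transfer matrix $T=e^{-\tau C}$, and $C$ is the Hamiltonian that is actually being simulated. We prove that $C$ need not be local, even if $T$ consists of three layers of bounded, invertible, finite-range factors. In the $Z_2$ lattice gauge theory in three space dimensions, with large spatial and small temporal plaquette coefficient (large $\tau$), the energy needed to flip one spin depends on arbitrarily remote spins by an amount that does not decay. The evolution $e^{-itC}$ then carries a signal over any distance in a fixed time. In two dimensions we use the threshold theorem of quantum computation to construct a translation-invariant model in which, for large $\tau$, two regions of size polylogarithmic in $r$ at distance at least $r$ interact with a strength of at least order $\ln r$. In one dimension, for layers of bounded, commuting, finite-range terms, we prove that $C$ is exponentially local for every $\tau$, in the mean-square sense defined by any thermal state $T^m/\Tr T^m$ with fixed $m$.
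\end{abstract}

\maketitle

\section{Introduction}

Many calculations in quantum statistical mechanics replace $e^{-\tau H}$ by a product $T$ of simpler exponentials~\cite{Suzuki}. Hams and De Raedt, who combined such a product formula with sampling over random vectors, stressed that the calculation then yields the spectrum of a different matrix~\cite{Hams}. In imaginary time this is the Hermitian matrix $C$ defined by $T=e^{-\tau C}$. They proved that its eigenvalues approach those of $H$ as $\tau^2$. Lattice field theory uses the same construction in the opposite direction. There $T$ is given by the Euclidean action, and its positivity is what allows one to define the Hamiltonian as a logarithm~\cite{Luscher,Creutz,Osterwalder}.

Neither positivity nor a bound on the eigenvalues says whether $C$ has short-range interactions. This property is needed for a finite speed of propagation~\cite{Lieb} and for the theorems that follow from it, such as the clustering of correlations in a gapped ground state~\cite{Koma}. In mappings between classical and quantum models it is usually assumed, or supported by physical arguments~\cite{Powell}. The obvious way to check it is to sum the Baker--Campbell--Hausdorff series, but the known radius of convergence shrinks with the size of the system. Kuwahara has avoided the series in the case where a local Gibbs operator is modified in a limited region~\cite{Kuwahara}; see also Ref.~\cite{Kato}.

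In real time it is known that a local step may have no local generator~\cite{Zimboras,Wilming}. The simplest examples use the fact that the logarithm on the unit circle is multivalued, which has no analogue for a positive matrix. It is also known that summing over some of the spins of a classical model can give a nonlocal Hamiltonian~\cite{Enter}. Here no spin is summed over and every factor of $T$ is invertible. The closest earlier work is that of Shtengel, Nayak, Bishara and Chamon~\cite{Shtengel}. They considered sliding phases, in which correlations decay algebraically within layers and exponentially between them, and concluded that the Hamiltonian for the direction perpendicular to the layers must be nonlocal. Sliding phases are derived by renormalization-group arguments for continuous spins~\cite{OHern}. We know of no rigorous example with finitely many states per site.

In this paper we give such examples in three and two dimensions, both for large $\tau$, and show that the effect found in two dimensions cannot occur in a chain. Section~\ref{sec:theory} defines the setting and collects some elementary estimates. In Section~\ref{sec:gauge} we prove that the anisotropic $Z_2$ gauge theory, in an explicit range of couplings, has a Hamiltonian that is neither local nor causal. Section~\ref{sec:plane} treats the square lattice. In Section~\ref{sec:chain} we prove mean-square locality for chains at arbitrary $\tau$. Section~\ref{sec:conclusions} contains the conclusions, and the longer calculations are in two appendices.

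\section{Theory}\label{sec:theory}

We consider spins with finitely many states on a $d$-dimensional box or torus, and a decomposition $H=H_1+\dots+H_p$. Throughout the paper each $H_k$ is a sum of \emph{mutually commuting} Hermitian terms, one for each site, that are uniformly bounded and act within a distance $R$ of that site. For short-range couplings the splitting into $x$, $y$ and $z$ components used in Ref.~\cite{Hams} is of this kind. We put
\begin{equation}
M=e^{-\tau H_1/2}\cdots e^{-\tau H_p/2},\qquad T=MM^\dagger,\qquad C=-\frac1\tau\ln T .
\end{equation}
For $p=2$ this is $T=e^{-\tau H_1/2}e^{-\tau H_2}e^{-\tau H_1/2}$. The state obtained with $m$ time slices, $\rho_m=T^m/\Tr T^m$, is the Gibbs state of $C$ at inverse temperature $m\tau$. We write $\|\cdot\|$ for the operator norm.

We use two tests of locality. Let $C=\sum_X\Phi_X$ be any decomposition in which $\Phi_X$ acts on the set of sites $X$. If $W$ is a unitary on a site $x$ of a region $B$, some operator $Y$ supported in $B$ satisfies
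\begin{equation}\label{eq:test1}
\|[C,W]-Y\|\le2\sum_{X\ni x,\ X\not\subset B}\|\Phi_X\| .
\end{equation}
If $U$ and $V$ are unitaries on disjoint regions, we define their interaction energy by
\begin{equation}\label{eq:I}
I(U,V)=C-U^\dagger CU-V^\dagger CV+(UV)^\dagger C\,UV=(UV)^\dagger[[C,U],V].
\end{equation}
Its norm is at most four times the sum of $\|\Phi_X\|$ over the sets $X$ that meet both regions. A lower bound on either quantity therefore applies to every way of writing $C$ as a sum of interactions.

Some weak forms of locality always hold. We denote by $\kappa$ constants that do not depend on the size of the lattice. For every integer $j$ we have $T^j=M_jM_j^\dagger$, where $M_0=1$, $M_1=M$ and $M_{j+2}=TM_j$. The matrix $M_j$ is a product of $p|j|$ factors $e^{\pm\tau H_k/2}$. When an operator is conjugated by one such factor, all terms that do not meet its support cancel. Hence, if $O$ acts on $n$ sites, then $M_j^{\mp1}OM_j^{\pm1}$ acts within a distance $2Rp|j|$ of those sites and
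\begin{equation}\label{eq:conj}
\|M_j^{\mp1}OM_j^{\pm1}\|\le e^{\kappa n}\|O\| ,
\end{equation}
with $\kappa$ depending on $j$.

If $W$ is a unitary on $n$ sites, then $W^\dagger TW=MXX^\dagger M^\dagger$ with $X=M^{-1}W^\dagger M$. By~(\ref{eq:conj}) this matrix lies between $e^{-2\kappa n}T$ and $e^{2\kappa n}T$. The logarithm is operator monotone~\cite{Bhatia}, so, with a new constant,
\begin{equation}\label{eq:lip}
\|W^\dagger CW-C\|\le\kappa n .
\end{equation}
The function $e^{zC}We^{-zC}$ is bounded by $e^{\kappa n}$ on the lines $\mathrm{Re}\,z=\pm\tau$, and hence between them. Cauchy's estimate at $z=0$ gives
\begin{equation}\label{eq:second}
\|[C,[C,W]]\|\le2e^{\kappa n}/\tau^2 .
\end{equation}

Finally let $W=1-2\Pi$, where $\Pi$ is a projector. The matrix $D=WCW-C$ anticommutes with $W$, so $D=\Pi D+D\Pi$. By the Cauchy--Schwarz inequality, every density matrix $\omega$ obeys
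\begin{equation}\label{eq:rare}
|\Tr\omega(WCW-C)|\le2\,\|WCW-C\|\,(\Tr\omega\Pi)^{1/2}.
\end{equation}
Thus a change of sign that rarely takes place costs little energy, whether or not $C$ is local.

\section{Lattice Gauge Model}\label{sec:gauge}

\subsection{Model and result}

We place a spin 1/2 on each link $e$ of the periodic $\ell\times\ell\times\ell$ cubic lattice. For a plaquette $P$, let $B_P$ be the product of $\sigma^z_e$ over its four links. We take
\begin{equation}\label{eq:model}
H_1=-J\sum_PB_P-g\sum_e\sigma_e^z,\qquad H_2=-h\sum_e\sigma^x_e ,
\end{equation}
with $J,h>0$ and $g\ge0$, and define
\begin{equation}
a=\tau J,\quad b=\tau h,\quad c=\tau g,\quad\tanh\beta=e^{-2b},\quad\theta=\tanh(c+2\beta).
\end{equation}
In the basis of configurations $s=(s_e)$ of the $\sigma^z_e$, the matrix elements of $e^{-\tau H_2}$ are proportional to $\exp(\beta\sum_es_es'_e)$. For $g=0$, $T$ is therefore the transfer matrix of Wegner's gauge theory~\cite{Wegner} in the temporal gauge, with coefficient $a$ for the spatial plaquettes and $\beta$ for the temporal ones. The field $g$ breaks the gauge symmetry. We include it to show that the result does not depend on conserved charges.

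All elements of $T$ are positive. Its largest eigenvalue $\lambda$ is thus simple, with a normalized eigenvector $\Omega(s)>0$, which is the ground state of $C$. Distances are measured in the maximum norm between midpoints of links or plaquettes.

\begin{theorem}\label{th:gauge}
For the model~(\ref{eq:model}) assume that
\begin{equation}\label{eq:range}
\theta\le\tfrac1{20},\qquad a\ge7+\tfrac14\ln b ,
\end{equation}
and put $\mu=\tau^{-1}\ln(1/6\theta)>0$. There are $\ell_0$ and $t_0>0$ such that the following holds for all $\ell\ge\ell_0$.

(a) There is a unit vector $\Omega'$ with $\EV{\Omega'}{C}-\EV{\Omega}{C}\ge\mu\ell$, although
$|\EV{\Omega'}{O}-\EV{\Omega}{O}|\le e^{-\ell/10}\|O\|$
for every $O$ supported in a ball of radius $\ell/10$. If $g=0$, both vectors are gauge invariant.

(b) For every link $e$ and every operator $Y$ supported within a distance $\ell/10$ of $e$,
\begin{equation}
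\|[C,\sigma_e^z]-Y\|\ge\mu .
\end{equation}

(c) For every link $e$ and every $0<t\le t_0$ there is a unitary $V$, acting only on links at a distance greater than $\ell/10$ from $e$, such that
\begin{equation}
\|[e^{itC}\sigma_e^ze^{-itC},V]\|\ge\mu t/2 .
\end{equation}
\end{theorem}

By~(\ref{eq:test1}), part (b) means that the interactions that involve a given spin and reach beyond a distance $\ell/10$ have a total strength of at least $\mu/2$, however large $\ell$ is. Part (c) excludes any Lieb--Robinson bound, of whatever shape, that confines the evolution of a spin to a bounded region up to a small error. Part (a) excludes exponentially decaying interactions even if, for $g=0$, only the gauge-invariant states are considered.

As an example take $J=h=1$ and $g=0$. Condition~(\ref{eq:range}) then holds for all $\tau\ge8$, and $\mu\ge2-2.5/\tau$. We will see that $\|[C,\sigma^z_e]\|\le2$. For large $\tau$, no local approximation of this commutator is appreciably better than zero.

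Condition~(\ref{eq:range}) describes strongly ordered time slices that are weakly coupled to each other, as in the layer phase of Fu and Nielsen~\cite{Fu}. The idea of stacking such layers in the time direction is taken from Ref.~\cite{Shtengel}. In our case each slice stores a bit that no local measurement can see~\cite{Castelnovo}, and the next slice forgets this bit almost completely.

\subsection{The corrected Wilson loop}

To read the bit we correct a Wilson loop for small flux loops, as is done in topological error correction~\cite{Dennis}. The flux of a configuration is the set of plaquettes with $B_P=-1$. We divide it into connected clusters, two plaquettes being neighbors if they are faces of the same cube. A cluster $\Gamma$ is called small if $|\Gamma|\le\ell/10$.

The product of $B_P$ over the faces of a cube is one, so a cluster is a cycle modulo 2 on the dual lattice. A small cluster has at least four plaquettes and lies in a box with sides of length at most $|\Gamma|$. It is the boundary of a set of dual faces in this box, that is, of a set $A(\Gamma)$ of links. We fix one such set for each $\Gamma$. Reversing the spins in $A(\Gamma)$ changes $B_P$ exactly on $\Gamma$. Let $\hat s$ be the configuration obtained from $s$ by doing this for all its small clusters.

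Let $e_1,\dots,e_\ell$ be the links of a straight line around the torus, and put $W=\sigma^z_{e_1}\cdots\sigma^z_{e_\ell}$. The corrected loop is the diagonal matrix $S$ with entries $S(s)=W(\hat s)=\pm1$. We write $S=WQ$, so that $Q$ depends only on the flux.

We write $E(\phi)=\EV{\phi}{C}$ and call a vector $\phi$ admissible if $|\phi(s)|=\Omega(s)$ for all $s$. In Appendix~\ref{app:gauge} we prove that, for large $\ell$, for every admissible $\phi$, and for every $O$ supported in a ball of radius $\ell/10$,
\begin{align}
\EV{S\Omega}{T}&\le4\ell^3(5\theta)^\ell\,\lambda,\label{eq:E1}\\
|\EV{S\phi}{O}-\EV{\phi}{O}|&\le e^{-\ell/10}\|O\|,\label{eq:E2}\\
|E(Q\phi)-E(\phi)|&\le e^{-5}\ell/\tau .\label{eq:E3}
\end{align}

\subsection{Proof of Theorem~\ref{th:gauge}}

We take $\Omega'=S\Omega$. The concavity of the logarithm and~(\ref{eq:E1}) give
\begin{equation}\label{eq:dE}
\delta E\equiv E(S\Omega)-E(\Omega)\ge-\frac1\tau\ln\frac{\EV{S\Omega}{T}}{\lambda}
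\ge\frac{\ell}{\tau}\ln\frac1{5\theta}-\frac{\ln(4\ell^3)}{\tau}.
\end{equation}
This exceeds $\mu\ell$ for large $\ell$. If $g=0$, the gauge transformations are permutation matrices that commute with $T$ and $S$, so they leave $\Omega$ and $S\Omega$ invariant. Together with~(\ref{eq:E2}) this proves (a).

For (b) we put $D_e=\sigma^z_eC\sigma^z_e-C=\sigma_e^z[C,\sigma_e^z]$. Conjugation by $\sigma^z_e$ changes $T$ only by inserting $e^{-2b\sigma^x_e}$ in its middle factor. Hence $\sigma^z_eT\sigma^z_e$ lies between $e^{-2b}T$ and $e^{2b}T$, and
\begin{equation}\label{eq:De}
\|D_e\|\le2h .
\end{equation}
Let $\eta$ be the distance from $D_e$ to the operators supported within $\ell/10$ of $e$. By symmetry it is the same for all links, and we have to show that $\eta\ge\mu$. A best approximation of $D_e$ has norm at most $4h$.

We now build up the uncorrected loop one link at a time, in both states. Let $W_n=\sigma^z_{e_1}\cdots\sigma^z_{e_n}$ and
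\begin{equation}
f(n)=E(W_n\Omega)-E(W_nS\Omega),\qquad 0\le n\le\ell .
\end{equation}
Clearly $f(0)=-\delta E$. Since $W=QS$ and $WS=Q$, Eq.~(\ref{eq:E3}) gives $f(\ell)\ge\delta E-2e^{-5}\ell/\tau$. On the other hand, applying~(\ref{eq:E2}) to $\phi=W_{n-1}\Omega$ and to the best approximation of $D_{e_n}$ gives
\begin{equation}
f(n)-f(n-1)=\EV{\phi}{D_{e_n}}-\EV{S\phi}{D_{e_n}}\le2\eta+4he^{-\ell/10}.
\end{equation}
Summing over $n$ we find
\begin{equation}
\eta\ge\frac{\delta E}{\ell}-\frac{e^{-5}}{\tau}-2he^{-\ell/10}.
\end{equation}
Because $e^{-5}<\ln(6/5)$, Eq.~(\ref{eq:dE}) shows that $\eta\ge\mu$ for large $\ell$.

For (c), let $\sigma(t)=e^{itC}\sigma^z_ee^{-itC}$. By~(\ref{eq:second}), $\|\sigma(t)-\sigma_e^z-it[C,\sigma_e^z]\|\le\kappa t^2$. For $t\le t_0=\mu/2\kappa$, part (b) then shows that $\sigma(t)$ is at a distance of at least $\mu t/2$ from every operator supported in the ball. One such operator is the Haar average of $V\sigma(t)V^\dagger$ over the unitaries $V$ outside the ball. Hence $\|[\sigma(t),V]\|\ge\mu t/2$ for some $V$, which completes the proof.

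\section{Models on the Square Lattice}\label{sec:plane}

In two dimensions the flux consists of points instead of loops, and the argument above fails. A different model gives a nonlocal Hamiltonian, and in this case the interaction can be located in two small regions.

\begin{theorem}\label{th:plane}
There are constants $\tau_*$, $\nu$ and $R$ such that the following holds for $p=2$, every $\tau\ge\tau_*$, and every integer $r\ge r_0(\tau)$.

(a) On a rectangle of the square lattice, with two spins 1/2 per site, there are position-dependent $H_1$ and $H_2$, each a sum of commuting projectors of range at most $R$, and unitaries $U$ and $V$ on two segments of at most $(\ln r)^\nu$ sites at a distance of at least $r$, such that
\begin{equation}\label{eq:plane}
|\Tr\rho_1I(U,V)|\ge\frac{\ln r}{2\tau}.
\end{equation}

(b) There is one translation-invariant pair $H_1,H_2$, independent of $r$ and $\tau$, each a sum of commuting projectors of range at most $R$ on spins with finitely many states, for which every sufficiently large torus contains such $U$ and $V$ with $\|I(U,V)\|\ge(\ln r)/2\tau$.
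\end{theorem}

In particular, the total strength of the interactions that involve one site and reach a distance $r$ is not bounded by any inverse power of $r$.

The proof makes $\rho_1$ entangled over a large distance, which is not possible for the Gibbs state of a local Hamiltonian~\cite{Saito,Kuwahara}. The use of error correction to obtain such entanglement from noisy local operations goes back to Ref.~\cite{Raussendorf}. The representation of a noisy circuit by invertible tensors is due to Anshu, Breuckmann and Nguyen~\cite{Anshu}; see also Ref.~\cite{Malz}.

\subsection{Noisy circuits as transfer matrices}

A circuit on a line is a sequence of time steps. In each step the line is divided into groups of at most $q$ consecutive qubits, and one operation is applied to each group. An operation is either a unitary, possibly the identity, or the reset of one qubit to $|0\rangle$. The first step consists of resets. We use the threshold theorem for one-dimensional circuits, in the form provided by concatenated stabilizer codes~\cite{Aharonov,Gottesman}:

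\smallskip\noindent
\textsl{There are constants $p_0>0$, $q$, $\nu'$ and a finite set of operations with the following property. Consider a circuit on a line with $v$ operations, each a reset, identity, Hadamard or nearest-neighbor CNOT gate, and let $0<\delta\le1/8$. There is a circuit on a line, built from the finite set, in which each original qubit is replaced by a block of at most $[\ln(v/\delta)]^{\nu'}$ consecutive qubits. If its operations fail independently, each with probability at most $p_0$, and an ideal decoder is applied to each block at the end, then the data qubits are in the output state of the original circuit, except with probability $\delta$.}
\smallskip

\noindent
A failing operation is replaced by another quantum channel on the same qubits. The ideal decoder is a unitary that separates a block into one data qubit and a syndrome register.

We identify the space-time points of a circuit with the sites of a rectangle. Each site carries two qubits, ``in'' and ``out''. Let $\Phi$ be the projector on $(|00\rangle+|11\rangle)/\sqrt2$. A wire $w$ joins the out qubit of a point to the in qubit of the same position at the next time.

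To an operation $G$ we assign a projector $\Pi_G$ on the in and out qubits of the points that it occupies. For a unitary, $\Pi_G$ is obtained by forming $\Phi$ on each in--out pair and applying $G$ to the out qubits. For a reset, $\Pi_G=1\otimes|0\rangle\langle0|$. In both cases $\Pi_G$ is proportional to the Choi state of $G$. We define
\begin{equation}\label{eq:circuitH}
H_1=\sum_w(1-\Phi_w),\qquad H_2=\sum_G(1-\Pi_G).
\end{equation}
Within each sum the terms act on disjoint sets of qubits.

We compute the reduced state of $\rho_1$ on the out qubits of the last time step. Since $H_1$ does not act on these, it is proportional to the partial trace of
\begin{equation}\label{eq:network}
e^{-\tau H_1}e^{-\tau H_2}=\prod_w\bigl[(1-\epsilon)\Phi_w+\epsilon\bigr]\prod_G\bigl[(1-\epsilon)\Pi_G+\epsilon\bigr],\qquad\epsilon=e^{-\tau}.
\end{equation}
The unit matrix is proportional to the Choi state of the completely depolarizing channel. The factor that belongs to $G$ is therefore proportional to the Choi state of a channel that depolarizes with probability at most $4^q\epsilon$ and otherwise applies $G$.

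Now take the trace over the two qubits of a wire. The term $\Phi_w$ teleports the output of one channel to the input of the next, with a factor $1/4$. The unit matrix discards this output and supplies a maximally mixed input, with a factor $1$. Up to a constant, a wire thus transmits its qubit and depolarizes it with probability at most $4\epsilon$.

We count the failure of a wire as a failure of the next operation. The reduced state of $\rho_1$ is then exactly the output of the circuit with independent failures of probability at most $(4^q+4q)e^{-\tau}$. We choose $\tau_*$ so that this is at most $p_0$.

\subsection{Proof of Theorem~\ref{th:plane}}

Start from a circuit on $r+2$ qubits that prepares the state $\Phi$ on the first two and moves the second to the far end by swaps. It has $v={\cal O}(r^2)$ operations. Apply the threshold theorem with $\delta=1/r$ and form~(\ref{eq:circuitH}). The first and last output blocks have at most $(\ln r)^\nu$ sites and are at least $r$ apart.

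Let $U$ and $U'$ be the matrices $\sigma^z$ and $\sigma^x$ of the data qubit of the first block, conjugated by its decoder. Define $V$ and $V'$ in the same way for the last block. These are Hermitian unitaries. In the state $\rho=\rho_1$, each of $UV$ and $U'V'$ equals $-1$ with probability at most $\delta$. From~(\ref{eq:lip}) and~(\ref{eq:rare}) we obtain
\begin{equation}\label{eq:both}
|\Tr\rho\,(UVC\,UV-C)|\le\kappa(\ln r)^\nu r^{-1/2}.
\end{equation}

Applying $U$ alone is expensive. As $\rho$ is proportional to $e^{-\tau C}$, the quantity $\tau\Tr\rho(UCU-C)$ is the relative entropy of $U\rho U$ with respect to $\rho$. Relative entropy does not increase under a measurement~\cite{Lindblad}. We measure $U'V'$, whose two outcomes are interchanged by $U$, and find
\begin{equation}\label{eq:one}
\tau\Tr\rho\,(UCU-C)\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac12\ln r .
\end{equation}
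The same holds for $V$. Inserting~(\ref{eq:both}) and~(\ref{eq:one}) in~(\ref{eq:I}) gives
\begin{equation}
\Tr\rho\,I(U,V)\le-\frac{\ln r}{\tau}+\kappa(\ln r)^\nu r^{-1/2},
\end{equation}
which proves (a).

For (b) we add to each site a spin whose basis states serve as labels. A label is either blank, or it names an operation from the finite set, gives the position of the site within that operation, and says whether a wire leaves the site. At every site we include each possible term of~(\ref{eq:circuitH}), multiplied by the projector on the labels that call for it. Distinct overlapping operations require incompatible labels, so the terms of each sum still commute.

The resulting $H_1$ and $H_2$ are translation invariant and do not depend on the circuit. Both are diagonal in the labels, and so is $C$. In the sector in which the labels spell out the circuit of part (a) and are blank elsewhere, $C$ is the matrix of part (a) times a unit matrix. The norm of $I(U,V)$ is at least its norm in this sector, which proves (b).

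\section{Spin Chains}\label{sec:chain}

For a chain, the thermal average in~(\ref{eq:plane}) always decays. We fix an integer $m\ge0$ and regard the operators as a Hilbert space with
\begin{equation}
(X,Y)=\Tr\rho_mX^\dagger Y,\qquad\|X\|_m=(X,X)^{1/2}.
\end{equation}

\begin{theorem}\label{th:chain}
Let $d=1$ and let $H_1,\dots,H_p$ be sums of bounded, commuting, finite-range terms as in Section~\ref{sec:theory}, not necessarily translation invariant. For every $\tau>0$ and every integer $m\ge0$ there are constants $K$ and $\xi$, independent of the length of the chain, with the following property. If $O$ acts on an interval of $n$ sites and $r\ge0$, there is an operator $Y$, supported within a distance $r$ of this interval, such that
\begin{equation}\label{eq:chain1}
\|[C,O]-Y\|_m\le K^ne^{-r/\xi}\|O\| .
\end{equation}
If $U$ and $V$ are unitaries on intervals of at most $n$ sites at a distance greater than $r$, then
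\begin{equation}\label{eq:chain2}
|\Tr\rho_mI(U,V)|\le\|I(U,V)\|_m\le K^ne^{-r/\xi}.
\end{equation}
\end{theorem}

For $n=(\ln r)^\nu$ the right-hand side of~(\ref{eq:chain2}) tends to zero. Two is therefore the lowest dimension in which Theorem~\ref{th:plane}(a) can hold.

For the proof we introduce the map $\Delta X=TXT^{-1}$. The matrix units in an eigenbasis of $T$ are orthogonal eigenvectors of $\Delta$ with positive eigenvalues. Hence $\Delta$ is positive definite, and $(\ln\Delta)O=-\tau[C,O]$. It follows that
\begin{equation}\label{eq:log}
-\tau[C,O]=\int_0^\infty\frac{X(z)}{1+z}\,dz,\qquad(z+\Delta)X(z)=(\Delta-1)O .
\end{equation}
Let ${\cal A}_k$ be the space of operators supported within a distance $4Rpk$ of the interval of $O$. Then $\Delta{\cal A}_k\subset{\cal A}_{k+1}$, so $\Delta$ is a band matrix. The usual estimate for the inverse of a band matrix~\cite{Demko} does not help, because the condition number of $\Delta$ grows exponentially with the length of the chain.

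Instead we use the fact that an interval has only two ends. In Appendix~\ref{app:chain} we show that the orthogonal projection ${\cal P}$ on the operators supported in any interval satisfies
\begin{equation}\label{eq:proj}
({\cal P}X,\Delta{\cal P}X)\le K_0^2\,(X,\Delta X),
\end{equation}
with $K_0>1$ independent of the interval and of the length of the chain. The rest is an error-reduction argument of the kind used for finite elements~\cite{Dorfler}.

Fix $z>0$ and put $\langle X,Y\rangle_z=(X,(z+\Delta)Y)$, with norm $|\cdot|_z$. By~(\ref{eq:proj}), $|{\cal P}X|_z\le K_0|X|_z$. Let $X_k(z)$ be the best approximation of $X(z)$ from ${\cal A}_k$ in this norm, and let $F_k=X(z)-X_k(z)$. The residual
\begin{equation}
(z+\Delta)F_k=(\Delta-1)O-(z+\Delta)X_k(z)
\end{equation}
belongs to ${\cal A}_{k+1}$. Let ${\cal P}$ project on ${\cal A}_{k+1}$. Since $F_{k+1}$ is orthogonal to this space with respect to $\langle\cdot,\cdot\rangle_z$, we have
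\begin{equation}
|F_k|_z^2=\langle F_k,{\cal P}F_k\rangle_z=\langle F_k-F_{k+1},{\cal P}F_k\rangle_z\le K_0\,|F_k-F_{k+1}|_z\,|F_k|_z .
\end{equation}
With $\zeta^2=1-K_0^{-2}$ this gives
\begin{equation}
|F_{k+1}|^2_z=|F_k|_z^2-|F_k-F_{k+1}|_z^2\le\zeta^2|F_k|^2_z .
\end{equation}
The initial error is bounded with the help of~(\ref{eq:conj}):
\begin{equation}
|F_0|_z^2\le|X(z)|_z^2\le(O,(\Delta-2+\Delta^{-1})O)\le2e^{\kappa n}\|O\|^2 .
\end{equation}
We define $Y$ by replacing $X(z)$ by $X_k(z)$ in~(\ref{eq:log}) and dividing by $-\tau$. Using $\|F_k\|_m\le z^{-1/2}|F_k|_z$ and $\int_0^\infty z^{-1/2}(1+z)^{-1}dz=\pi$, we find
\begin{equation}
\|[C,O]-Y\|_m\le\frac{\pi}{\tau}\,\zeta^k\,(2e^{\kappa n})^{1/2}\|O\| .
\end{equation}
The choice $k=\lfloor r/4Rp\rfloor$ proves~(\ref{eq:chain1}).

For~(\ref{eq:chain2}) take $O=U$. Since $Y$ commutes with $V$, we have $I(U,V)=(UV)^\dagger[[C,U]-Y,V]$. Multiplication from the left by a unitary preserves $\|\cdot\|_m$. Multiplication from the right by $V$ increases it by at most a factor $\|M_m^{-1}VM_m\|\le e^{\kappa n}$. Increasing $K$ completes the proof.

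\section{Conclusions}\label{sec:conclusions}

A transfer matrix built from bounded, invertible, short-range factors defines a Hamiltonian as soon as it is positive, but this Hamiltonian need not be local. In the $Z_2$ gauge theory with couplings in the range~(\ref{eq:range}) its long-range part does not decay at all, and it transmits signals arbitrarily fast. The effect survives a small field that breaks the gauge symmetry. Theorems about local Hamiltonians can therefore not be applied to a Euclidean lattice model, or to an imaginary-time product formula, on the strength of positivity alone. For the thermal average of the interaction energy we have located the borderline: it decays exponentially in every chain, and it can fail to decay on the square lattice.

Our results have some limits. In both examples the two factors of $T$ are far from the unit matrix. They do not conflict with the small-$\tau$ bounds of Ref.~\cite{Hams}, and they say nothing about isotropic actions or continuum limits. The two-dimensional model rests on the threshold theorem, and we have no useful estimate of $\tau_*$. For chains we have proved locality only in mean square at fixed $m$. We do not know whether it holds for all $\tau$ in the operator norm.

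\appendix

\section{Estimates for the gauge model}\label{app:gauge}

Here we prove~(\ref{eq:E1})--(\ref{eq:E3}). Condition~(\ref{eq:range}) implies $b>1$ and $a>7$.

\subsection{Probability of flux}

Probabilities refer to the distribution $\Omega(s)^2$, which is the same for all admissible vectors. In the $\sigma^x$ basis, $B_P$ and $\sigma^z_e$ are permutation matrices and $e^{-\tau H_2}$ is diagonal and positive. The vector $\Omega$ is the normalized limit of $T^k$ applied to the state with all $\sigma^x_e=1$, so its components in this basis are nonnegative. From $\Omega=T\Omega/\lambda$ we see that the same holds for $\chi=\exp(-\frac a2\sum_PB_P)\Omega$.

For a set $F$ of plaquettes put $N=\EV{\chi}{\exp(a\sum_{P\notin F}B_P)}$. The probability that all plaquettes of $F$ carry flux is at most $e^{-a|F|}N$. Expanding $e^{aB_P}=\cosh a+B_P\sinh a$ for $P\in F$ and dropping nonnegative terms gives $1=\langle\Omega|\Omega\rangle\ge(\cosh a)^{|F|}N$. The probability is therefore at most $(2e^{-2a})^{|F|}$.

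A plaquette has ten neighbors, so at most $(10e)^n\le28^n$ connected sets of $n$ plaquettes contain a given one. Hence
\begin{equation}\label{eq:peierls}
\mathbf P(\text{a given plaquette lies in a cluster of size}\ge n)\le y^n,\qquad y=56e^{-2a}<e^{-9}.
\end{equation}

\subsection{Proof of~(\ref{eq:E1})}

We average over one time slice at fixed flux, following an idea of Durhuus and Fr\"ohlich~\cite{Durhuus}. Give three configurations the probability
\begin{equation}
\lambda^{-2}\,\Omega(s^-)\,T(s^-,s)\,T(s,s^+)\,\Omega(s^+).
\end{equation}
Then $\EV{S\Omega}{T}/\lambda$ is the average of $S(s)S(s^+)$. We condition on $s^-$, on $s^+$ and on the flux of $s$, and choose one configuration $s^0$ with this flux. Then $s=s^0u$, where $u$ runs over the group of configurations without flux, and $S(s)=S(s^0)W(u)$. The weight of $u$ is
\begin{equation}
\exp\sum_ej_eu_e,\qquad j_e=s^0_e\,(c+\beta s_e^-+\beta s_e^+),\qquad|j_e|\le j\equiv c+2\beta .
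\end{equation}

By Ginibre's inequality~\cite{Ginibre}, the modulus of the average of $W(u)$ is at most the average $\langle W\rangle_j$ with all $j_e$ replaced by $j$. Indeed, the sum or difference of the two averages is a positive multiple of
\begin{equation}
\sum_{u,u'}W(u)\,[1\pm W(u')]\exp\sum_e(j+j_eu'_e)u_e ,
\end{equation}
and expanding the exponential and summing over $u$ gives only nonnegative terms.

To estimate $\langle W\rangle_j$ we write $e^{ju_e}=(1+\theta u_e)\cosh j$. For a set $\gamma$ of links, the uniform average of $\prod_{e\in\gamma}u_e$ is one if $\gamma$ is a boundary modulo 2, and zero otherwise. Let $Z_0$ and $Z_1$ be the sums of $\theta^{|\gamma|}$ over the cycles that are, and are not, boundaries. Then $\langle W\rangle_j\le Z_1/Z_0$.

A cycle that is not a boundary is the disjoint union of a self-avoiding loop of length at least $\ell$ and another cycle. Therefore $Z_1\le x(Z_0+Z_1)$, where
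\begin{equation}
x=\ell^3\sum_{n\ge\ell}6\cdot5^{n-1}\theta^n\le2\ell^3(5\theta)^\ell .
\end{equation}
For large $\ell$ we have $x\le1/2$ and hence $Z_1/Z_0\le2x$. This proves~(\ref{eq:E1}).

\subsection{Proof of~(\ref{eq:E2})}

Call a configuration good if all its clusters are small, and let $G$ be the projector on the good configurations. By~(\ref{eq:peierls}), $\|(1-G)\phi\|^2\le3\ell^3y^{\ell/10}$ for admissible $\phi$.

Suppose that $s$ and $s'$ are good and agree outside a ball of radius $\ell/10$. They have the same clusters, apart from those that come within $\ell/10+2$ of its center. Thus $\hat s$ and $\hat s'$ agree outside the concentric ball of radius $\ell/5+2$. Neither of them has any flux, so the value of $W$ on each is unchanged when the line is moved parallel to itself. For large $\ell$ we can move it off the larger ball. It follows that $S(s)=S(s')$.

For $O$ supported in the first ball this means that $GSOSG=GOG$. Since $G$ commutes with $S$, the left-hand side of~(\ref{eq:E2}) is at most
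\begin{equation}
4\|O\|\,\|(1-G)\phi\|\le4\|O\|\,(3\ell^3)^{1/2}e^{-9\ell/20},
\end{equation}
which is at most $e^{-\ell/10}\|O\|$ for large $\ell$.

\subsection{Proof of~(\ref{eq:E3})}

We factorize
\begin{equation}
Q=\prod_{i=1}^\ell\ \prod_{4\le n\le\ell/10}Q_{i,n},
\end{equation}
where $Q_{i,n}=-1$ if an odd number of clusters $\Gamma$ of size $n$ have $e_i\in A(\Gamma)$, and $Q_{i,n}=1$ otherwise. Such clusters lie within a distance $n$ of $e_i$. Hence $Q_{i,n}$ depends only on the links within a distance $n+2$, of which there are at most $3(2n+5)^3\le103n^3$. By~(\ref{eq:peierls}) it equals $-1$ with probability at most $3(2n+1)^3y^n\le35n^3y^n$.

Averaging $C$ over conjugation by the $\sigma^z_e$ on $k$ links changes it by at most $hk$, because of~(\ref{eq:De}). The averaged matrix commutes with every diagonal matrix on these links. Therefore $\|Q_{i,n}CQ_{i,n}-C\|\le206hn^3$.

We apply the factors $Q_{i,n}$ to $\phi$ one at a time. All intermediate vectors are admissible, so~(\ref{eq:rare}) yields
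\begin{equation}
|E(Q\phi)-E(\phi)|\le2440\,h\ell\sum_{n\ge4}n^{9/2}y^{n/2}.
\end{equation}
The first term of the sum is $512y^2$, and the ratio of successive terms is less than $0.04$. The right-hand side is thus at most $2440\cdot534\cdot56^2\,h\ell e^{-4a}\le h\ell e^{23-4a}$. By~(\ref{eq:range}) this is at most $e^{-5}\ell/\tau$.

\section{Bound on the projection}\label{app:chain}

Here we prove~(\ref{eq:proj}). Let $A$ be the interval and $B$ its complement. A bar means that all terms acting on both $A$ and $B$ have been deleted, so that $\bar T=T_A\otimes T_B$ and $\bar M_m=M_A\otimes M_B$. We call an operator a boundary operator if it acts within a bounded distance of the ends of $A$ and has a bounded norm. All bounds may depend on $\tau$ and $m$, but not on $A$ or on the length of the chain.

Only a bounded number of terms has been deleted. By the argument that led to~(\ref{eq:conj}), and induction on the number of factors, $M_j\bar M_j^{-1}$, $\bar M_j^{-1}M_j$ and their inverses are boundary operators for each fixed $j$. In particular $D=T^m\bar T^{-m}$ is a boundary operator, and
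\begin{equation}\label{eq:cut}
\kappa^{-1}\bar T^j\le T^j\le\kappa\bar T^j .
\end{equation}

Define ${\cal E}X=\Tr_B(XT_B^m)/\Tr T_B^m$. The projection ${\cal P}$ is characterized by $\Tr_B(XT^m)=({\cal P}X)\Tr_BT^m$. Substituting $T^m=D\bar T^m$ gives
\begin{equation}\label{eq:Pform}
{\cal P}X={\cal E}(XD)\,({\cal E}D)^{-1}.
\end{equation}
The matrix ${\cal E}D$ is a boundary operator, and we need the same for its inverse. Consider the boundary operator
\begin{equation}
N=M_A^{-1}({\cal E}D)M_A=M_A^{-1}\,\frac{\Tr_BT^m}{\Tr T_B^m}\,(M_A^\dagger)^{-1}.
\end{equation}
By~(\ref{eq:cut}), $N\ge\kappa^{-1}$. Hence $N^{-1}$ is a boundary operator, and so is $({\cal E}D)^{-1}=M_AN^{-1}M_A^{-1}$.

Apart from the factor $\Tr T^m$, the form $(X,\Delta X)$ equals
\begin{equation}
{\cal Q}(X)=\Tr T^{m-1}X^\dagger TX ,
\end{equation}
the squared Hilbert--Schmidt norm of $M^\dagger XM_{m-1}$. If $X$ is multiplied from the right by a boundary operator $Z$, then ${\cal Q}$ increases by at most the bounded factor $\|M_{m-1}^{-1}ZM_{m-1}\|^2$. This takes care of the two multiplications in~(\ref{eq:Pform}).

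It remains to consider ${\cal E}$. By~(\ref{eq:cut}), ${\cal Q}$ lies within bounded factors of the form $\bar{\cal Q}$ in which $T$ is replaced by $\bar T$. For $Y$ supported in $A$,
\begin{equation}
\Tr\bar T^{m-1}Y^\dagger\bar TX=\Tr\bigl[(T_A^{m-1}Y^\dagger T_A\otimes T_B^m)X\bigr]=\Tr\bar T^{m-1}Y^\dagger\bar T\,{\cal E}X .
\end{equation}
Thus ${\cal E}$ is an orthogonal projection with respect to $\bar{\cal Q}$, and $\bar{\cal Q}({\cal E}X)\le\bar{\cal Q}(X)$. Each of the three operations in~(\ref{eq:Pform}) increases ${\cal Q}$ by at most a bounded factor, which proves~(\ref{eq:proj}).

\end{document}
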